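# Min Sum Clustering with Penalties in Doubling Metrics: Exact Solution and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the PENALIZED k-MIN-SUM PROBLEM we place some of the n vertices of a weighted complete graph in k clusters. We pay the weight of every edge inside a cluster and a penalty for every vertex left out. Hassin and Or proved that the metric problem is NP-hard for k = 1, and gave approximation algorithms. We study how far their results can be improved in low dimension.

If the metric has doubling constant λ, we solve the problem exactly, for arbitrary penalties, with $n^{(k\lambda)^{O(k^2)}}$ arithmetic operations. For fixed k, and with exact arithmetic on distances, the problem is therefore polynomial in every normed space of fixed dimension. So are k-MIN-SUM and MAX-CUT.

We prove lower bounds that hold even with equal penalties. For k = 1 there can be $n^{\Omega(\lambda)}$ optimal solutions, the problem is W[1]-hard in λ, and under the Almost-Exponential Time Hypothesis the exponent must grow polynomially with λ. For λ = 4 the problem becomes NP-hard if the number of outliers is prescribed, or if k is part of the input.

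Keywords: Min sum clustering; outliers; doubling metrics; exact algorithms; lower bounds

## 1 Introduction

### 1.1 Penalties and dimension

Let $G=(V,E)$ be a complete graph on $n\ge2$ vertices, with edge weights $w$ and vertex penalties $p$. For $S\subseteq V$, let $w(S)$ be the total weight of the edges inside $S$, and let $p(S)$ be the total penalty of $S$. The PENALIZED k-MIN-SUM PROBLEM, kPMS, asks for a partition $S_1,\ldots,S_{k+1}$ of $V$ that minimizes
$$\sum_{i=1}^k w(S_i)+p(S_{k+1}).$$
Parts may be empty, and the vertices of $S_{k+1}$ are the *outliers*. We write PMS for 1PMS. With sufficiently large penalties kPMS is k-MIN-SUM, and the optimal solutions of 2-MIN-SUM are the maximum cuts.

Throughout, $w$ is a metric in which distinct vertices have positive distance. Coincident vertices are treated in Remark 4.6. We call $w$ *λ-doubling*, for an integer $\lambda\ge2$, if every set of vertices can be split into at most λ sets of at most half its diameter. A subset of the line is 2-doubling, and a subset of $\mathbb R^d$ with any norm is $9^d$-doubling.

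Hassin and Or [7] proved the hardness of metric PMS using distances 1 and 2. Such metrics can have doubling constant as large as n. It is natural to ask whether their lower bound extends to low dimension, for instance to the plane. We show that it does not extend to any fixed λ unless P = NP, and we prove the lower bounds that hold in its place.

### 1.2 Related work

The paper [7] gives a randomized approximation scheme for metric PMS when the ratio of the penalties is bounded, and a 2-approximation for metric kPMS with fixed k.

Without penalties, approximation schemes are known for metric MAX-CUT [6] and for metric k-MIN-SUM with fixed k [5]. Karthik et al. [11] recently obtained a scheme for the latter that takes $n^{1+o(1)}$ time for fixed k and accuracy. When k is part of the input, Cohen-Addad, Karthik and Lee [3] prove hardness of approximation within 1.415. Naderi, Rezapour and Salavatipour [14] give a quasi-polynomial approximation scheme for doubling metrics.

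The closest exact results are the following. Karpinski, Lingas and Sledneu [9] solve MAX-CUT and related partition problems on the line and in tree metrics by dynamic programming. Inaba, Katoh and Imai [8] solve k-MIN-SUM for fixed k and fixed dimension when the weights are *squared* Euclidean distances. They use the fact that the cost of a cluster can then be expressed through its centroid. To our knowledge, the exact complexity of PMS and of MAX-CUT was open even in the Euclidean and rectilinear planes.

We borrow several ideas. Estimating the distance from a vertex to an optimal cluster, and setting aside the borderline vertices, is the approach of [7]. Fixing clear-cut vertices and recursing is used for approximation by Karpinski and Schudy [10], and discarding a constant fraction of the candidates in each round goes back to Megiddo [13]. Lemma 4.1 uses the density nets of [2], and Lemma 4.3 uses Maurey's sampling argument.

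### 1.3 Our contribution

Our main result, Theorem 4.5, is a deterministic algorithm that is given λ and lists all optimal solutions of kPMS on a λ-doubling metric. It uses $n^{(k\lambda)^{O(k^2)}}$ arithmetic operations and comparisons. For fixed k and λ, it replaces both approximation guarantees for metric instances in [7] by an exact solution, with no condition on the penalties. The exponent is very large, and the interest of the algorithm is theoretical.

We show three limits to further improvement, all with equal penalties.

- For fixed k our exponent is $\lambda^{O(1)}$. Already for k = 1, listing the optimal solutions requires exponent $\Omega(\lambda)$. Finding one is W[1]-hard in λ, and cannot be done in time $n^{\lambda^{1-\tau}}$ for any $\tau>0$ under the Almost-Exponential Time Hypothesis.
- If the number of outliers is prescribed, the problem is NP-hard for k = 1 and λ = 4, with weights written in binary. Thus charging for outliers and counting them lead to different complexities.
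- If k is part of the input, the problem is NP-hard in the rectilinear plane.

Section 2 contains the lower bounds. Section 3 proves the property of optimal solutions on which the algorithm rests. Section 4 presents and analyzes the algorithm.

## 2 Hardness results and lower bounds

**Theorem 2.1** *Given a graph H on N vertices and $q\ge2$, we can construct in time polynomial in q and N an instance of PMS with $n\le18q^2N^2$, equal penalties, and a $(2q+4)$-doubling integer metric, whose optimal value determines whether H has a q-clique. If H has no edges, the instance has $(N+1)^q$ optimal solutions.*

**Proof:** Let the vertices of H be $1,\ldots,N$. For $0\le s,t\le N$, put $h(s,t)=1$ if $\{s,t\}$ is an edge of H, and $h(s,t)=0$ otherwise. We use the standard encoding of a function by its second differences. For $s,t\ge1$ let
$$d(s,t)=h(s,t)-h(s-1,t)-h(s,t-1)+h(s-1,t-1)\in[-2,2].$$
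Let $l=qN$, $D=16l$ and $M=Dl$. For $1\le t\le l$ let
$$b_t=D\left(t-\tfrac12\right)-Dl-2t(t-1).$$
Then $b_{t+1}-b_t=D-4t\ge12l$, and $-M<b_t<0$.

The instance has $q+2$ groups of vertices. Group 0 consists of $(0,1),\ldots,(0,l)$. For $1\le a\le q$, group a consists of $(a,1),\ldots,(a,N)$. The last group consists of the *anchors* $z_1,\ldots,z_M$. Thus $n=M+2l\le18l^2$. Every penalty is $MD$, and the distances are:

- $w((a,s),(a,t))=4|s-t|$ and $w(z_i,z_j)=|i-j|/M$.
- For $a\ne a'$, $w((a,s),(a',t))$ equals $D-d(s,t)$ if $a,a'\ge1$, and equals $D$ otherwise.
- $w((a,t),z_i)=D+b_t/M$.

Distances between groups lie in $[D-2,D+2]$. Positive distances inside the groups $0,\ldots,q$ lie in $[4,4l]$. All anchors are equally far from any vertex outside their group. These facts give the triangle inequality. Each group is isometric to a subset of the line, so $w$ is $2(q+2)$-doubling. Multiplying all the data by M makes them integers.

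Every anchor $z$ has total distance at most $M+2l(D+2)<MD$ to the other vertices. Hence an optimal cluster contains all the anchors. If C is the rest of the cluster, the cost is a constant plus
$$w(C)+\sum_{(a,t)\in C}b_t. \tag{1}$$
Suppose $(a,t+1)\in C$ and $(a,t)\notin C$. Exchanging them increases $w(C)$ by at most $8l$ and decreases the sum by at least $12l$. So an optimal C consists of the first $t_a$ vertices of each group a. For such a set the second differences telescope, and (1) equals
$$\frac D2\Big(\sum_{a=0}^q t_a-l\Big)^2-\frac{Dl^2}{2}-\sum_{1\le a<a'\le q}h(t_a,t_{a'}).$$
For every $t_1,\ldots,t_q\in\{0,\ldots,N\}$, exactly one feasible $t_0$ makes the first term zero. The last sum can equal $\binom q2$ if and only if H has a q-clique. If H has no edges, all $(N+1)^q$ choices are optimal. ∎

The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that, for every $\tau>0$, 3SAT with s variables cannot be decided in time $O(2^{s^{1-\tau}})$. It implies the same statement with s the number of clauses [12, Hypothesis 3 and Lemma 4].

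**Corollary 2.2** *Consider PMS with equal penalties on λ-doubling metrics.*

1. *For every $\lambda\ge8$ there are arbitrarily large instances with $n^{\Omega(\lambda)}$ optimal solutions.*
2. *The problem is W[1]-hard with parameter λ.*
3. *Under Almost-ETH, it cannot be solved in time $2^{\lambda^c}n^{O(\lambda^{1-\tau})}$ for any constants $c\ge1$ and $0<\tau<1$.*

**Proof:** For part 1, take $q=\lfloor\lambda/2\rfloor-2$ and $N\ge18q^2$, so that $n\le N^3$. Part 2 follows from the W[1]-hardness of CLIQUE [4].

For part 3, split a formula with s clauses into $q=\lceil s^{1/(2c)}\rceil$ blocks of nearly equal size. Give H a vertex for each satisfying assignment of the variables of each block, and join consistent assignments of different blocks. Then H has a q-clique exactly when the formula is satisfiable, and $n=2^{O(s/q)}$. The assumed algorithm would decide the formula in time $2^{O(s^{1-\tau/(2c)})}$. ∎

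If the penalties are equal and the number of outliers is prescribed, PMS becomes MINIMUM l-DISPERSION: find a set C of l vertices that minimizes $w(C)$.

**Theorem 2.3** MINIMUM l-DISPERSION *is NP-hard on 4-doubling metrics with integer weights written in binary.*

**Proof:** We reduce from CLIQUE. Let H have vertices $1,\ldots,N$, and let $2\le q\le N$. Put $M=3N$ and $r_u=M4^u$. Add anchors $z_1,\ldots,z_M$, and set $l=M+q$. For distinct vertices $u,v$ of H, with h as before, define
$$w(u,v)=r_u+r_v-h(u,v),\qquad w(u,z_i)=8r_N-(q-1)4^u,\qquad w(z_i,z_j)=|i-j|.$$
Triangles within H satisfy the triangle inequality because $r_u\ge1$. The other triangles satisfy it because $7r_N\le w(u,z_i)\le8r_N$ and
$$|w(u,z_i)-w(v,z_i)|\le\max(r_u,r_v)\le w(u,v)\le2r_N.$$

To halve the diameter of a set, split its anchors into two intervals. Split its vertices of H into the largest one, u, and the rest. If the rest is nonempty, it has diameter at most $r_u/2$, while the whole set has diameter at least $r_u$. So $w$ is 4-doubling.

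A feasible set contains at least $2N$ anchors. If it misses an anchor, replace one of its vertices of H by that anchor. This saves at least $14Nr_N$ and adds at most $8Nr_N+M^2\le9Nr_N$. An optimal set therefore consists of all the anchors and a set C of q vertices of H.

For $u\in C$, the term $(q-1)r_u$ in $w(C)$ cancels the term $-M(q-1)4^u$ in the distances to the anchors. The cost is thus a constant minus the number of edges of H inside C. ∎

The last bound is a simple consequence of a known result.

**Claim 2.4** *If k is part of the input, kPMS is NP-hard in the rectilinear plane, which is 4-doubling, even when every penalty is 4.*

**Proof:** It is NP-hard to decide whether an induced subgraph of the square grid, with $n=3k$ vertices, can be partitioned into paths on three vertices [1]. Use its vertices as the points.

Among s grid points at most $\lfloor s^2/4\rfloor$ pairs are at distance 1. So a cluster of size s costs at least $s(s-1)-\lfloor s^2/4\rfloor\ge3.5s-6.5$, and this inequality is strict unless $s=3$. An outlier costs more than 3.5. Hence the total cost is at least $3.5n-6.5k=4k$, with equality exactly for a partition into such paths. ∎

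## 3 Exchanges in an optimal solution

For $X,Y\subseteq V$ let $w(X,Y)=\sum_{x\in X}\sum_{y\in Y}w(x,y)$. For nonempty sets let $\bar w(X,Y)=w(X,Y)/(|X||Y|)$. We identify a vertex with its singleton. Averaging the triangle inequality gives $\bar w(X,Y)\le\bar w(X,Z)+\bar w(Z,Y)$.

We view a solution as a labeling $y:V\to\{1,\ldots,k+1\}$. Define
$$c_i^y(v)=w(v,y^{-1}(i))\quad(i\le k),\qquad c_{k+1}^y(v)=p_v.$$
Fix an optimal labeling σ. For an ordered pair $e=(i,j)$ of distinct labels let
$$\psi_e(v)=c_j^\sigma(v)-c_i^\sigma(v).$$
Relabeling one vertex cannot improve σ, so the label $\sigma(v)$ minimizes $c_i^\sigma(v)$ over i. Therefore
$$\psi_e(v)>0\ \Rightarrow\ \sigma(v)\ne j,\qquad \psi_e(v)<0\ \Rightarrow\ \sigma(v)\ne i. \tag{2}$$

Vertices with $\psi_e(v)$ near zero are the main difficulty in [7], where they form the set $C_{\pm\epsilon}$. We show that in a doubling metric there cannot be many such vertices of both labels unless they are close together.

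**Lemma 3.1** *If $e=(i,j)$, $A\subseteq\sigma^{-1}(j)$ and $B\subseteq\sigma^{-1}(i)$, then*
$$\sum_{v\in A\cup B}|\psi_e(v)|\ge w(A,B)-w(A)-w(B).$$

**Proof:** Exchange the labels of A and B. The weight of a cluster S that loses B and gains A changes by
$$w(A,S)-w(B,S)+w(A)+w(B)-w(A,B).$$
By (2), $\psi_e\le0$ on A and $\psi_e\ge0$ on B. So the total cost changes by
$$\sum_{v\in A\cup B}|\psi_e(v)|-\kappa\,[w(A,B)-w(A)-w(B)],$$
where $\kappa\in\{1,2\}$ is the number of labels among $i,j$ that are at most k. This change is nonnegative, which proves the lemma when the bracket is positive. Otherwise the lemma is trivial. ∎

**Lemma 3.2** *Let $\gamma=1/(256\lambda^{16})$. If A and B are as in Lemma 3.1 and $|A|,|B|\ge s>0$, then*
$$\frac1{|A|}\sum_{v\in A}|\psi_e(v)|+\frac1{|B|}\sum_{v\in B}|\psi_e(v)|\ge\gamma s\,\bar w(A,B).$$

**Proof:** Denote the left side by Ψ. Let $\rho=\bar w(A,B)$ and $\Lambda=2\lambda^8$. Some $b\in B$ has $\bar w(b,A)\le\rho$, so at least half of A lies within $2\rho$ of b. Halving the diameter of this half eight times gives $A_1\subseteq A$ with $|A_1|\ge|A|/\Lambda$ and diameter at most $\rho/64$. Define $B_1\subseteq B$ in the same way. We have
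$$\rho\le\bar w(A,B_1)+\bar w(B_1,A_1)+\bar w(A_1,B).$$
Hence one of these three pairs, say $(X,Y)$ with $Y\in\{A_1,B_1\}$, satisfies
$$\bar w(X,Y)\ge\rho/3,\qquad \bar w(X,X)\le2\rho,\qquad \bar w(Y,Y)\le\rho/64.$$

Let $s'=s/\Lambda$. Independently select each vertex of Y with probability $s'/|Y|$ and each vertex of X with probability $s'/(6|X|)$. Apply Lemma 3.1 to the selected sets and take expectations. The left side is at most $s'\Lambda\Psi$. The right side is at least
$$s'^2\rho\left(\frac1{18}-\frac1{36}-\frac1{128}\right)\ge\frac{s'^2\rho}{64}.$$
Thus $\Psi\ge s\rho/(64\Lambda^2)=\gamma s\rho$. ∎

These exchanges change the sizes of the parts. They are unavailable when the sizes are prescribed, as in Theorem 2.3.

## 4 Exact algorithm for doubling w and arbitrary penalties

A *state* $(y,L,m)$ consists of a labeling y, a list of labels $L(v)$ for each vertex, and a number $m>0$. A vertex with $y(v)\ne\sigma(v)$ is an *error*. The state is *valid* for σ if there are at most m errors and $\sigma(v)\in L(v)$ for all v. A valid state with $m<1$ has $y=\sigma$.

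For a pair $e=(i,j)$ we use the following notation:

- $T_e=\{v: y(v)=i,\ j\in L(v)\}$ and $g_e=c_j^y-c_i^y$. The algorithm knows these.
- $A_e=T_e\cap\sigma^{-1}(j)$ and $B_e=T_e\cap\sigma^{-1}(i)$.
- $N_e=|\{v:\sigma(v)=i,\ j\in L(v)\}|$ and $\chi_e=\psi_e-g_e$.

In a valid state the sets $A_e$ partition the errors. Moreover, $\chi_e(v)=\sum_u s_uw(u,v)$, where u ranges over the errors and $|s_u|\le2$. Hence
$$|\chi_e(v)-\chi_e(v')|\le2m\,w(v,v'). \tag{3}$$

Let $K=k(k+1)$ be the number of pairs, and let
$$\theta_t=\frac1{2K}\left(\frac{\gamma}{20000K}\right)^t.$$
For $\theta\in\{\theta_0,\ldots,\theta_K\}$ define
$$\epsilon=\frac{\gamma\theta}{20000},\quad \alpha=\frac{\epsilon}{100K},\quad \beta=\frac{\alpha\theta}3,\quad \delta=\alpha\epsilon,\quad D=\frac{208K}{\epsilon}.$$
Let η be the value of $\alpha\theta/6$ at $\theta=\theta_K$. Then $1/\eta=(k\lambda)^{O(k^2)}$.

A state is changed by two operations, where $Z\subseteq T_e$:

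- Delete$(e,Z)$ removes j from $L(v)$ for every $v\in Z$.
- Move$(e,Z)$ sets $y(v):=j$ for every $v\in Z$, and sets $m:=(1-\eta)m$.

An operation is *successful* if the new state is valid and, in the case of Delete, $N_e$ was positive and falls to at most $(1-\eta)N_e$.

For fixed k and λ, only $O(\log n)$ successful operations can occur in sequence. So it suffices to find, for every state, a set of operations that includes a successful one and whose size is bounded *independently of n*. In particular, we cannot afford to guess an arbitrary vertex or distance. The next three lemmas supply short lists of centers, thresholds and estimates.

**Lemma 4.1** *For nonempty $T\subseteq V$ we can compute a set $X(T)$ of at most $1/\beta$ vertices with the following property. For every $B\subseteq T$ with $|B|\ge2\beta|T|$ there is $o\in X(T)$ such that*
$$w(o,x)\le28\,\bar w(x,B')\quad\text{for all }x\in V\text{ and all }B'\subseteq B\text{ with }|B'|\ge\tfrac34|B|.$$

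**Proof:** For each $v\in T$ take the smallest ball around v, within T, that contains at least $\beta|T|$ vertices. Scan these balls by increasing radius, and keep a ball if it is disjoint from those already kept. Let $X(T)$ be the centers of the kept balls. There are at most $1/\beta$ of them.

Suppose $Z\subseteq T$ has at least $\beta|T|$ vertices and diameter Δ. The ball of a vertex of Z has radius at most Δ, and it meets a kept ball of no greater radius. So all of Z lies within $3\Delta$ of one center.

Choose $o\in X(T)$ to minimize the radius r of a ball around o containing at least half of B. Given x and $B'$, let $d=\bar w(x,B')$, and let Z consist of the vertices of $B'$ within $4d$ of x. Then $|Z|\ge\frac9{16}|B|$ and Z has diameter at most $8d$. Hence $r\le24d$. The ball of radius r around o meets Z, so $w(o,x)\le28d$. ∎

**Lemma 4.2** *For nonempty T and $g:T\to\mathbb R$ we can compute a set $Q(T,g)$ of at most $1/\beta$ values of g with the following property. Let $U\subseteq T$ and $0<a\le\frac12$ satisfy $a|U|\ge\beta|T|$. Then for some $q\in Q(T,g)$, at least $a|U|$ vertices of U have $g\ge q$, and at most $2a|U|$ have $g>q$.*

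**Proof:** Sort T by g and take every $\lceil\beta|T|\rceil$-th value. Let $g_1\ge g_2\ge\cdots$ be the values on U, and let $b=\lceil a|U|\rceil$. Then $2b-1\le|U|$. The interval $[g_{2b-1},g_b]$ contains the values of at least $\lceil\beta|T|\rceil$ vertices of T. So it contains a chosen value, which is as required. ∎

**Lemma 4.3** *Let O be a set of at most K vertices, let $o\in O$, and let $m,R>0$. Let Ω be the set of vertices within distance $DR$ of O. We can compute a family $\Phi(O,o,R,m)$ of $2^{(1/\eta)^{O(1)}}$ functions with the following property. If $\chi(v)=\sum_us_uw(u,v)$, where $\sum_u|s_u|\le2m$ and $\sum_{u\notin\Omega}|s_u|\le4\epsilon m$, then some φ in the family satisfies*
$$|\chi(v)-\chi(o)-\varphi(v)|\le14\epsilon m\,w(v,o)+10\delta mR\quad\text{for all }v\in V.$$

**Proof:** Among the vertices within $DR/\epsilon$ of O, choose a maximal set P whose pairwise distances exceed $\delta R$. The doubling property gives
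$$|P|\le K\lambda^{\lceil\log_2(2D/(\epsilon\delta))\rceil}.$$
Let $f_u(v)=w(u,v)-w(u,o)$. Then
$$|f_u(v)|\le w(v,o),\qquad |f_u(v)-f_u(v')|\le w(v,v'),\qquad |f_u(v)-f_{u'}(v)|\le2w(u,u').$$
Put $t=\lceil2(K/\epsilon)^2\ln(4|P|+4K)\rceil$. The family consists of the functions $\frac{2m}t\sum_{r=1}^t\xi_rf_{u_r}$ with $u_r\in P$ and $\xi_r\in\{0,\pm1\}$. There are at most $(3|P|)^t=2^{(1/\eta)^{O(1)}}$ of them.

We have $\chi(v)-\chi(o)=\sum_us_uf_u(v)$. This differs from $F(v)=\sum_{u\in\Omega}s_uf_u(v)$ by at most $4\epsilon m\,w(v,o)$.

Draw a pair $(u,\xi)$ by choosing $(u,\operatorname{sign}s_u)$ with probability $|s_u|/(2m)$ for each $u\in\Omega$, and $(o,0)$ with the remaining probability. Then $F=2m\,E[\xi f_u]$. Assign each $u\in\Omega$ a center $c(u)\in O$ within distance $DR$. Consider the random variables
$$\xi f_u(x)/w(x,o)\quad(x\in P\setminus\{o\}),\qquad \xi\,\mathbf 1[c(u)=o']\quad(o'\in O).$$
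They lie in $[-1,1]$. By Hoeffding's inequality and a union bound, there is a sample $(u_r,\xi_r)_{r\le t}$ on which the mean of each is within $\epsilon/K$ of its expectation. Let $\hat F=\frac{2m}t\sum_r\xi_rf_{u_r}$.

If $w(v,o)\le DR/\epsilon$, take $x\in P$ within $\delta R$ of v. Then
$$|F(v)-\hat F(v)|\le2\epsilon m\,w(x,o)+4\delta mR\le2\epsilon m\,w(v,o)+6\delta mR.$$

If $w(v,o)>DR/\epsilon$, replace every u by $c(u)$ in both $F(v)$ and $\hat F(v)$. Each changes by at most $4mDR\le4\epsilon m\,w(v,o)$, and the results differ by at most $2\epsilon m\,w(v,o)$. So $|F(v)-\hat F(v)|\le10\epsilon m\,w(v,o)$.

Finally, move each $u_r$ to a nearest vertex of P. This changes $\hat F$ by at most $4\delta mR$ and gives a member of the family. Adding the errors proves the lemma. ∎

The algorithm is given in Figures 1 and 2. Each operation in Figure 2 is applied to a separate copy of the state.

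> **Exact**
>
> **input** $G,w,p,k,\lambda$.
>
> **output** All optimal labelings.
>
> 1. Start with one state, in which y is arbitrary, every list contains all labels, and $m=n$.
> 2. Repeat $(K+1)\lceil1+\eta^{-1}\ln n\rceil$ times: replace every state that has $m\ge1$ by the states that Branch produces from it.
> 3. **return** the cheapest labelings y among the final states.

Figure 1: Algorithm Exact

> **Branch**
>
> **input** A state $(y,L,m)$.
>
> Produce Move$(e,\emptyset)$ for an arbitrary pair e. Then go over all choices of:
>
> - $\theta\in\{\theta_0,\ldots,\theta_K\}$, and a nonempty set Π of pairs e with $T_e\ne\emptyset$;
> - $o_e\in X(T_e)$ and $q_e\in Q(T_e,g_e)$ for each $e\in\Pi$, writing $O=\{o_e:e\in\Pi\}$;
> - a positive $R\in\bigcup_{e\in\Pi}Q(T_e,w(o_e,\cdot))$.
>
> For every choice and every $e\in\Pi$, produce:
>
> 1. Move$(e,T_e)$.
> 2. Delete$(e,\{v\in T_e: w(v,o_e)\le R,\ g_e(v)\ge q_e\})$.
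> 3. Move$(e,\{v\in T_e: g_e(v)-q_e<-2m(R+w(v,o_e))\})$.
> 4. Delete$(e,Z^+)$ and Move$(e,Z^-)$, for every $\varphi\in\Phi(O,o_e,R,m)$ and every integer z with $|z|\le2/\delta$. Here
>
> $$\hat\psi=g_e-q_e+z\delta mR+\varphi,\qquad \mathrm{err}(v)=14m(\epsilon\,w(v,o_e)+\delta R),$$
> $$Z^+=\{v\in T_e:\hat\psi(v)>\mathrm{err}(v)\},\qquad Z^-=\{v\in T_e:\hat\psi(v)<-\mathrm{err}(v)\}.$$

Figure 2: Procedure Branch

**Lemma 4.4** *If a state with $m\ge1$ is valid for an optimal labeling σ, then one of the operations of Branch is successful.*

**Proof:** If there are at most $m/2$ errors, Move$(e,\emptyset)$ is successful. Otherwise some $|A_e|$ is at least $\theta_0m$.

One of the $K+1$ intervals $[\theta_{t+1}m,\theta_tm)$, $0\le t\le K$, contains none of the K numbers $|A_e|$. Take $\theta=\theta_t$, and let $\Pi=\{e:|A_e|\ge\theta m\}$. This set is nonempty. Since $\theta_{t+1}=\epsilon/K$,
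$$\sum_{e\notin\Pi}|A_e|\le\epsilon m. \tag{4}$$
We consider four cases, one for each line of Figure 2. In each we assume that the earlier cases do not apply.

*Case 1: $|B_e|<\theta m/2$ for some $e\in\Pi$.*

Line 1 corrects $|A_e|$ errors and creates $|B_e|$ new ones. The net gain is at least $\theta m/2\ge\eta m$, so the operation is successful.

Before the next case we choose the centers, the radius and the thresholds. For every $e\in\Pi$ we now have $|B_e|\ge\theta m/2$, and hence
$$\max(|T_e|,N_e)\le|B_e|+m\le3|B_e|/\theta. \tag{5}$$
In particular $\alpha|B_e|\ge\beta|T_e|$, which justifies each use of Lemmas 4.1 and 4.2 below.

Let $o_e$ be the center that Lemma 4.1 gives for $B_e$. Call e *large* if $|B_e|>48m$, and *small* otherwise. Put $U_e=B_e$ if e is large, and $U_e=A_e\cup B_e$ if e is small. Lemma 4.2 gives $R_e\in Q(T_e,w(o_e,\cdot))$ with
$$|\{v\in U_e:w(v,o_e)\ge R_e\}|\ge\alpha|U_e|,\qquad |\{v\in U_e:w(v,o_e)>R_e\}|\le2\alpha|U_e|. \tag{6}$$
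Since $|U_e|\ge2$, the second inequality forces $R_e>0$. Let $R=\max_{e\in\Pi}R_e$.

If e is small, then
$$2\alpha|U_e|\le98\alpha m\le\epsilon m/K\le|B_e|/2. \tag{7}$$
So for every $e\in\Pi$, large or small, at least half of $B_e$ lies within R of $o_e$. Apply Lemma 4.2 to this part of $B_e$, with the function $g_e$ and $a=1/3$. We obtain $q_e$ such that at least $|B_e|/6$ of its vertices have $g_e\ge q_e$, and at least $|B_e|/6$ have $g_e\le q_e$. Let $Y_e$ be the latter set.

*Case 2: $q_e+\chi_e(o_e)>2mR$ for some $e\in\Pi$.*

By (3), every vertex selected in line 2 has $\psi_e(v)\ge q_e+\chi_e(o_e)-2mR>0$. By (2) the new state is valid. By (5), $N_e$ falls by at least $|B_e|/6\ge\theta N_e/18\ge\eta N_e$. So the operation is successful.

If Case 2 does not apply, then every $e\in\Pi$ and $v\in Y_e$ satisfy
$$0\le\psi_e(v)\le q_e+\chi_e(o_e)+2mR\le4mR. \tag{8}$$
Since $Y_e$ is nonempty, it follows that
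$$|q_e+\chi_e(o_e)|\le2mR. \tag{9}$$

*Case 3: for some large $e\in\Pi$, more than $\epsilon m/K$ vertices of $A_e$ are farther than $DR$ from $o_e$.*

Write $o=o_e$. By (3) and (9), for every v,
$$|\psi_e(v)-(g_e(v)-q_e)|\le2m(R+w(v,o)).$$
So every vertex moved in line 3 has $\psi_e(v)<0$. By (2), the move creates no new error.

Let F consist of the vertices of $A_e$ that are farther than $DR$ from o and are not moved. For $v\in F$ we have $\psi_e(v)\le0$, and hence
$$|\psi_e(v)|\le4m(R+w(v,o))\le5m\,w(v,o).$$
Since e is large and $m\ge1$, we can choose $Y\subseteq Y_e$ with $7m\le|Y|\le8m$. Let $W=w(o,F)$. From $|F|\le m$ and the triangle inequality through o,
$$w(F,Y)\ge7mW-8m^2R,\qquad w(F)\le mW,\qquad w(Y)\le64m^2R.$$
Lemma 3.1 and (8) now give
$$5mW+32m^2R\ge6mW-72m^2R.$$
Thus $W\le104mR$, and $|F|\le104m/D=\epsilon m/(2K)$. The move therefore corrects at least $\epsilon m/(2K)\ge\eta m$ errors, and is successful.

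*Case 4: none of the above.*

For every $e\in\Pi$, at most $\epsilon m/K$ vertices of $A_e$ are farther than $DR$ from $o_e$. For large pairs this holds because Case 3 does not apply, and for small pairs it follows from (6) and (7). Together with (4), this shows that at most $2\epsilon m$ errors are farther than $DR$ from O.

Fix $e\in\Pi$ with $R_e=R$, and write $o=o_e$. Lemma 4.3 applies to $\chi_e$ and gives a function φ. By (9), some integer z with $|z|\le2/\delta$ makes $-q_e+z\delta mR$ differ from $\chi_e(o)$ by at most $\delta mR$. With these choices in line 4,
$$|\psi_e(v)-\hat\psi(v)|\le\mathrm{err}(v)\quad\text{for all }v.$$
By (2), Delete$(e,Z^+)$ preserves validity and Move$(e,Z^-)$ creates no new error.

If $|Z^+\cap B_e|\ge\alpha|B_e|/2$, then by (5) the deletion lowers $N_e$ by at least $\alpha\theta N_e/6\ge\eta N_e$. If $|Z^-\cap A_e|\ge\alpha|A_e|/2$, the move corrects at least $\alpha\theta m/2\ge\eta m$ errors. Either way we are done.

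Suppose neither holds. Let $A'=A_e\setminus Z^-$, $B'=B_e\setminus Z^+$, and $\rho=\bar w(A',B')>0$. Then
$$|A'|,|B'|\ge\theta m/4,\qquad |B'|\ge\tfrac34|B_e|.$$
Since $\psi_e\le0$ on $A'$ and $\psi_e\ge0$ on $B'$, we have $|\psi_e(v)|\le2\,\mathrm{err}(v)$ on $A'\cup B'$.

Averaging Lemma 4.1 over $x\in A'$ gives $\bar w(o,A')\le28\rho$, and so $\bar w(o,B')\le29\rho$. The set $U'=U_e\cap(A'\cup B')$ equals either $B'$ or $A'\cup B'$, and it omits fewer than $\alpha|U_e|/2$ vertices of $U_e$. By (6),
$$\alpha R/2\le\bar w(o,U')\le29\rho.$$
Hence $\delta R\le58\epsilon\rho$. Applying Lemma 3.2 to $A'$ and $B'$, we obtain
$$\frac{\gamma\theta m\rho}4\le28m\,(28\epsilon\rho+29\epsilon\rho+2\delta R)\le4844\,\epsilon m\rho.$$
The left side equals $5000\,\epsilon m\rho$, a contradiction. ∎

**Theorem 4.5** *On a λ-doubling metric with arbitrary penalties, Algorithm Exact returns all optimal solutions of kPMS using $n^{(k\lambda)^{O(k^2)}}$ arithmetic operations and comparisons. For fixed k and λ and integer data, it runs in polynomial time.*

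**Proof:** Fix any optimal σ. The initial state is valid for σ. By Lemma 4.4, we can follow successful operations as long as $m\ge1$.

The $K+1$ quantities m and $N_e$ start at no more than n and never increase. Each successful operation takes one of them that is at least 1 and multiplies it by at most $1-\eta$. This can happen to each quantity at most $1+\eta^{-1}\ln n$ times. So within the allotted rounds we reach a valid state with $m<1$, and its labeling is σ. Every labeling is feasible, so the cheapest final labelings are exactly the optimal ones.

By Lemmas 4.1–4.3, Branch produces $2^{(1/\eta)^{O(1)}}$ states. Each takes a number of operations polynomial in n and $1/\eta$. There are $O(K\eta^{-1}\log n)$ rounds, so the total is $n^{(1/\eta)^{O(1)}}=n^{(k\lambda)^{O(k^2)}}$.

For fixed k and λ, every number used is a linear expression in the input data whose rational coefficients have $O(\log n)$ bits. This gives the last assertion. ∎

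For k = 1, Theorem 4.5 and Corollary 2.2 show that the largest possible number of optimal solutions is $n^{\lambda^{\Theta(1)}}$, for n sufficiently large in terms of λ. Under Almost-ETH, the best possible running time has the same form.

**Remark 4.6** With integer data, an optimal solution can also be found when distinct vertices may be at distance zero. Number the vertices $1,\ldots,n$, replace $w(u,v)$ by $n^3w(u,v)+|u-v|$, and multiply the penalties by $n^3$. The new metric is $4\lambda^2$-doubling. The added terms total less than $n^3$, so its optimal solutions are optimal for the original instance.

**Remark 4.7** For fixed k and d and rational data, Theorem 4.5 solves kPMS, k-MIN-SUM and MAX-CUT in polynomial time under the $\ell_1$ and $\ell_\infty$ norms on $\mathbb R^d$. For distinct points under the Euclidean norm it does so on a real RAM, where sums of square roots can be compared.

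In the bit model, round each Euclidean distance up to a multiple of a rational τ that is smaller than both $2^{-b}/n^2$ and the least distance. The result is a $\lambda^2$-doubling metric. Solving it gives a solution within an additive $2^{-b}$ of the optimum, in time polynomial in b and the input length.
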